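\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Acl}{\breve{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability and Decay Rates of Feedback Interconnections of Infinite-Dimensional Negative Imaginary Systems}
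\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible structures with colocated force actuators and position sensors are negative imaginary systems with infinitely many modes. For finite-dimensional models, stability under strictly negative imaginary feedback is decided by a DC gain condition. In this paper the plant and the controller are both observable systems on Hilbert spaces, with finitely many inputs and finite DC gains. The plant may have continuous or uncountable imaginary spectrum. For a well-posed loop, we show that one inequality in the DC and instantaneous gains is necessary and sufficient for weak stability. Strong stability holds if and only if, in addition, both systems are nonradiating, meaning that their absolutely continuous free motions decay. For an undamped plant with compact resolvent and a finite-dimensional controller, we also characterize the polynomial decay rates of classical solutions by the two frequency responses. No gap between the resonant frequencies is assumed.
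\end{abstract}

\section{Introduction}

Nanopositioners, scanning probe microscopes and lightweight robot arms are elastic bodies, and their controllers must tolerate an unlimited number of resonant modes. If force actuators are colocated with position sensors, the transfer function satisfies $j(G(j\omega)-G(j\omega)^*)\ge0$ at positive frequencies. The theory of such negative imaginary (NI) systems began with \citet{LP08} and \citet{PL10}.

Its central result concerns the positive feedback interconnection of a rational NI plant $G(s)$, without poles at the origin, and a rational strictly negative imaginary (SNI) controller $H(s)$. If $G(\infty)H(\infty)=0$ and $H(\infty)\ge0$, then internal stability is equivalent to
\begin{equation}\label{eq:dc}
\lambda_{\max}(G(0)H(0))<1 .
\end{equation}
Plants with imaginary poles were admitted by \citet{XPL10}, and \citet{GMP16} repaired the sufficiency proof for that case by means of a Lyapunov function. Free body motion was treated by \citet{MKPL14}, and \citet{LC17} removed the assumptions on the instantaneous gains.

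Less is known in infinite dimensions. \citet{Op11} gave sufficient conditions for asymptotic stability of second order plants under finite-dimensional controllers of the same type. He also showed that the loop need not be exponentially or input-output stable. \citet{KPR18} characterized $H_\infty$ stability along a homotopy for irrational transfer functions that are continuous on the imaginary axis apart from finitely many poles. For the related class of passive systems, observability gives weak stability, and countability of the imaginary spectrum is the usual sufficient condition for strong stability \citep{Be78,CW19}. Decay rates for damped and coupled passive systems are obtained by \citet{CPSST23} and \citet{NPS24} from upper bounds on the resolvent. The wavepacket bounds in the former paper are typically sharp when there is a uniform spectral gap.

In this paper we extend the theorem of \citet{GMP16} to observable NI and SNI systems on Hilbert spaces, with finitely many inputs and finite DC gains. The instantaneous gains need only make the loop well posed. The theorem does not carry over unchanged: under \eqref{eq:dc} the outputs tend to zero, but the energy may not (Example~\ref{ex:band}). Theorem~\ref{th:main} gives necessary and sufficient conditions for both weak and strong stability, with no compactness or countability assumption. For undamped plants with compact resolvent and finite-dimensional controllers, Theorem~\ref{th:rate} shows that classical solutions of a stable loop decay uniformly at the rate $t^{-1/\alpha}$ exactly when an explicit function of $G(j\omega)$ and $H(j\omega)$ is $O(|\omega|^\alpha)$. Example~\ref{ex:strings} uses this to find sharp rates for a loop that is not $H_\infty$ stable and whose plant has no spectral gap.

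Several ingredients are borrowed. The Lyapunov function comes from \citet{LP08} and \citet{GMP16}, and in finite dimensions Theorem~\ref{th:main} is another form of a criterion of \citet{LC17}. Weak stability is approached through the Sz.-Nagy--Foias decomposition, as in \citet{Be78}. The resolvent condition in Definition~\ref{def:rad} is due to \citet{To01}. Its invariance under feedback is an analogue of the invariance of absolutely continuous spectrum under finite rank perturbations \citep[Ch.~X]{Ka76}.

\section{Preliminaries}

This section defines NI systems on Hilbert spaces, collects the facts about contraction semigroups that we need, and describes the closed loop. All spaces are complex, inner products are linear in the first argument, and semigroups are strongly continuous. We write $s=\sigma+j\omega$ and $\Re Z=(Z+Z^*)/2$. The letter $c$ denotes a positive constant that may change from line to line.

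\begin{definition}\label{def:ni}
An \emph{NI system} $\Sigma=(A,C,D)$ on a Hilbert space $X$ is a system
\begin{equation}\label{eq:sys}
\dot x=A(x-C^*u),\qquad y=Cx+Du,
\end{equation}
where $A$ generates a contraction semigroup, $\ker A=\{0\}$, $C:X\to\C^m$ is bounded and $D=D^*$. It is \emph{observable} if $Ce^{At}x=0$ for all $t\ge0$ implies $x=0$. Its transfer function is
\begin{equation}\label{eq:tf}
G(s)=D+CC^*-sC(s-A)^{-1}C^*,\qquad \Re s>0 .
\end{equation}
\end{definition}

The operators $\sigma(\sigma-A)^{-1}$ tend strongly to $I$ as $\sigma\to\infty$. By the mean ergodic theorem they tend strongly to $0$ as $\sigma\downarrow0$. Hence $G(\infty)=D$ and $G(0)=D+CC^*$, as limits along the positive real axis.

By the NI lemma \citep{XPL10}, every minimal realization of a proper rational NI function without poles at the origin has the form \eqref{eq:sys} in suitable coordinates. So does a structure $\ddot q+\Lambda^2q=B_0u$, $y=B_0^*q$, where $\Lambda$ is self-adjoint and coercive and $\Lambda^{-1}B_0$ is bounded. In that case
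\[
x=\begin{bmatrix}\Lambda q\\ \dot q\end{bmatrix},\qquad
A=\begin{bmatrix}0&\Lambda\\-\Lambda&0\end{bmatrix},\qquad
C^*=\begin{bmatrix}\Lambda^{-1}B_0\\0\end{bmatrix}.
\]
This includes strings and beams with point or boundary forces.

\begin{definition}\label{def:sni}
An NI system with transfer function $H$ is \emph{SNI} if, for each real $\omega\ne0$, there is $\varepsilon>0$ such that $F(s)=(H(0)-H(s))/s$ satisfies
\[
\|F(\sigma+j\omega)\|\le\varepsilon^{-1}\quad\text{and}\quad \Re F(\sigma+j\omega)\ge\varepsilon I\qquad\text{for }0<\sigma<\varepsilon .
\]
\end{definition}

No uniformity in $\omega$ is required. If $H$ extends continuously to $j\omega$, the condition says that
\begin{equation}\label{eq:N}
N(\omega):=j\omega\bigl(H(j\omega)-H(j\omega)^*\bigr)=2\omega^2\Re F(j\omega)
\end{equation}
is positive definite, which is the usual definition.

The NI property of a transfer function can be expressed as positive realness of $s(G(s)-G(\infty))$; see \citet{XPL10} and \citet{FLN16}. The following application of the Herglotz representation shows that Definition~\ref{def:ni} covers all such functions with finite gains.

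\begin{lemma}\label{lem:real}
Let $G$ be an analytic $m\times m$ matrix function on $\Re s>0$, with finite Hermitian limits $G(0)$ and $D=G(\infty)$ along the positive real axis. If $\Re[s(G(s)-D)]\ge0$, then $G$ is the transfer function of an observable NI system.
\end{lemma}

\begin{proof}
The Herglotz representation \citep{GT00} gives
\[
s(G(s)-D)=jE_0+sE_1+\int_\R\Bigl(\frac1{s-j\nu}-\frac{j\nu}{1+\nu^2}\Bigr)d\rho(\nu),
\]
where $E_0=E_0^*$, $E_1\ge0$, and $\rho$ is a positive matrix measure with $\int(1+\nu^2)^{-1}d\rho$ finite. Thus $\Re G(\sigma)-D=E_1+\int(\sigma^2+\nu^2)^{-1}d\rho$. Letting $\sigma\to\infty$ gives $E_1=0$. Letting $\sigma\downarrow0$ gives $d\rho=\nu^2d\mu$ for a finite measure $\mu$ with $\mu(\{0\})=0$. We may therefore replace $j\nu/(1+\nu^2)$ by $j/\nu$ at the cost of changing $E_0$, and obtain
\[
s(G(s)-D)=jE_0'-s\int\frac{j\nu}{s-j\nu}\,d\mu(\nu).
\]
Taking $s=\sigma\downarrow0$ gives $E_0'=0$, so that
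\begin{equation}\label{eq:mu}
G(s)=D+\mu(\R)-s\int\frac{d\mu(\nu)}{s-j\nu}.
\end{equation}
This is \eqref{eq:tf} with $X=L^2(\mu)$, $A$ multiplication by $j\nu$, and $C^*u$ the constant function $u$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the unobservable subspace. That subspace is invariant and lies in $\ker C$. Hence $\Pi e^{At}$ is an observable contraction semigroup on $\Pi X$ that gives the same transfer function. If $\Pi e^{At}x=x$ for all $t$, contractivity forces $e^{At}x=x$, so $x=0$. Its generator is therefore injective.
\end{proof}

In the next three lemmas, $A$ is the generator of any contraction semigroup $T(t)$ on a Hilbert space $X$, and $R(s)=(s-A)^{-1}$.

\begin{lemma}[\citealp{SF70}]\label{lem:dec}
For each $x\in X$ there is a positive measure $\mu_x$ on $\R$ with $\ip{T(t)x}{x}=\int e^{j\nu t}d\mu_x(\nu)$ for $t\ge0$. There is an orthogonal decomposition $X=X^{\rm s}\oplus X^{\rm a}$ into invariant subspaces such that $T(t)$ is unitary on $X^{\rm s}$, the measure $\mu_x$ is singular for $x\in X^{\rm s}$, and $\mu_x$ is absolutely continuous for $x\in X^{\rm a}$.
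\end{lemma}

Here $X^{\rm s}$ is the singular subspace of the unitary part of $T$; see Theorems I.3.2 and II.6.4 and Sections III.8--9 of the cited book. We write $x=x^{\rm s}+x^{\rm a}$. Taking Laplace transforms gives
\[
\Re\ip{R(s)x}{x}=\int\frac{\sigma\,d\mu_x(\nu)}{\sigma^2+(\omega-\nu)^2}.
\]
The classical boundary theory of Herglotz functions \citep{GT00}, with polarization for (P3), yields the following as $\sigma\downarrow0$.
\begin{itemize}
\item[(P1)] $\Re\ip{R(s)x}{x}\to\pi\mu_x'(\omega)$ for almost every $\omega$, where $\mu_x'$ is the density of the absolutely continuous part of $\mu_x$.
\item[(P2)] The singular part of $\mu_x$ is carried by the set of $\omega$ at which $\Re\ip{R(s)x}{x}\to\infty$.
\item[(P3)] For all $x,x'\in X$, the function $\ip{R(s)x}{x'}$ has a finite limit for almost every $\omega$.
\end{itemize}

\begin{definition}\label{def:rad}
The generator $A$, or an NI system with this generator, is \emph{nonradiating} if for every $x\in X$,
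\[
\lim_{\sigma\downarrow0}\sigma\|R(\sigma+j\omega)x\|^2=0\qquad\text{for almost every }\omega\in\R .
\]
\end{definition}

This holds whenever $\spec(A)\cap j\R$ has measure zero, and in particular whenever $A$ has compact resolvent.

The form $-2\Re\ip{Ax}{x}$ is nonnegative. Hence there are a Hilbert space $Y$ and a linear map $L:\dom A\to Y$, bounded in the graph norm, with $\|Lx\|^2=-2\Re\ip{Ax}{x}$. For any such $L$ and any $s\notin\spec(A)$,
\begin{equation}\label{eq:bal}
2\Re\ip{R(s)x}{x}=2\sigma\|R(s)x\|^2+\|LR(s)x\|^2 .
\end{equation}
The next lemma is a version of the stability criterion of \citet{To01}; see also \citet[Thm.~2.8]{CST20}. We give a proof because we need its identities.

\begin{lemma}\label{lem:rad}
For each $x\in X$, the function $LR(s)x$ belongs to the $Y$-valued Hardy space $H_2$, and its boundary function $g_x$ satisfies
\begin{equation}\label{eq:pl}
\frac1{2\pi}\int_\R\|g_x(\omega)\|^2d\omega=\|x\|^2-\lim_{t\to\infty}\|T(t)x\|^2 .
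\end{equation}
Moreover, $A$ is nonradiating if and only if $T(t)x\to0$ for all $x\in X^{\rm a}$.
\end{lemma}

\begin{proof}
For $x\in\dom A$ we have $\frac d{dt}\|T(t)x\|^2=-\|LT(t)x\|^2$, and $LR(s)x$ is the Laplace transform of $LT(t)x$. The first claim follows from the Paley--Wiener theorem, and it extends to all $x$ by density.

By \eqref{eq:bal} and (P1), for almost every $\omega$,
\begin{equation}\label{eq:ex}
e_x(\omega):=\lim_{\sigma\downarrow0}\sigma\|R(s)x\|^2=\pi\mu_x'(\omega)-\tfrac12\|g_x(\omega)\|^2 .
\end{equation}
Now $\int\mu_x'\,d\omega=\|x^{\rm a}\|^2$ and $\|T(t)x\|^2=\|x^{\rm s}\|^2+\|T(t)x^{\rm a}\|^2$. Integrating \eqref{eq:ex} and using \eqref{eq:pl} gives
\[
\frac1\pi\int_\R e_x(\omega)\,d\omega=\lim_{t\to\infty}\|T(t)x^{\rm a}\|^2 .
\]
Since $e_x\ge0$, the second claim follows.
\end{proof}

Thus a strongly stable system is nonradiating, and a skew-adjoint $A$ is nonradiating exactly when its spectral measure is singular.

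For decay rates we need to recover the size of the resolvent from its Hermitian part. The following lemma localizes in frequency a Plancherel argument of the kind used in the theory of smooth operators \citep{Ka66}.

\begin{lemma}\label{lem:loc}
Suppose that $\spec(A)\cap j\R=\emptyset$, and put $\theta(\omega)=\|LR(j\omega)\|^2$. Then for all real $\omega$,
\[
\tfrac12\theta(\omega)\le\|R(j\omega)\|\le\max\Bigl\{4,\ 3\sup_{|\nu-\omega|\le1}\theta(\nu)\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:bal}. By (P2) we have $X^{\rm s}=\{0\}$, and $A$ is nonradiating. Lemma~\ref{lem:rad} therefore gives
\begin{equation}\label{eq:iso}
\frac1{2\pi}\int_\R\|LR(j\nu)x\|^2d\nu=\|x\|^2,\qquad x\in X .
\end{equation}
Suppose that $\|R(j\omega)\|>4$. Let $z\in\dom A$ be any unit vector for which $f=(j\omega-A)z$ has norm $\delta<1/4$. Then $\|Lz\|^2=2\Re\ip fz\le2\delta$, and
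\[
j(\nu-\omega)LR(j\nu)z=Lz-LR(j\nu)f .
\]
Minkowski's inequality and \eqref{eq:iso}, applied to $f$, give
\[
\Bigl(\frac1{2\pi}\int_{|\nu-\omega|>4\delta}\|LR(j\nu)z\|^2d\nu\Bigr)^{1/2}
\le\frac{\|Lz\|}{\sqrt{4\pi\delta}}+\frac{\|f\|}{4\delta}
\le\frac1{\sqrt{2\pi}}+\frac14<\frac1{\sqrt2}.
\]
By \eqref{eq:iso} applied to $z$, the interval $|\nu-\omega|\le4\delta$ contributes at least $1/2$. Hence
\[
\frac12\le\frac{8\delta}{2\pi}\sup_{|\nu-\omega|\le1}\theta(\nu),
\]
and so $\delta^{-1}\le3\sup_{|\nu-\omega|\le1}\theta(\nu)$. The supremum of $\delta^{-1}$ over all such $z$ is $\|R(j\omega)\|$.
\end{proof}

We now connect two NI systems $\Sigma_i=(A_i,C_i,D_i)$ on $X_i$, with transfer functions $G$ and $H$, by $u_1=y_2$ and $u_2=y_1$. With $X=X_1\times X_2$, put
\[
\cA=\diag(A_1,A_2),\quad \cC=\diag(C_1,C_2),\quad \cG=\diag(G,H),\quad J=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
The loop equations read $(J-\cG(\infty))u=\cC x$. The loop is \emph{well posed} if $I-G(\infty)H(\infty)$ is invertible. In that case the Hermitian matrix $K=(J-\cG(\infty))^{-1}$ exists, $u=K\cC x$, and the closed loop is
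\[
\dot x=\Acl x,\qquad \Acl=\cA Q,\qquad Q=I-\cC^*K\cC,
\]
with $\dom\Acl=\{x:Qx\in\dom\cA\}$. The interconnection is \emph{weakly} (\emph{strongly}) \emph{stable} if $\Acl$ generates a semigroup all of whose orbits tend to zero weakly (in norm).

Our Lyapunov candidate is $V(x)=\ip{Qx}{x}$, and the \emph{gain condition} is
\begin{equation}\label{eq:gc}
\lambda_{\max}\left(\begin{bmatrix}-G(\infty)&I\\I&-H(\infty)\end{bmatrix}^{-1}
\begin{bmatrix}G(0)-G(\infty)&0\\0&H(0)-H(\infty)\end{bmatrix}\right)<1 .
\end{equation}
The matrix in \eqref{eq:gc} is $K\cC\cC^*$, whose eigenvalues are real. Part (b) of the next lemma is the Hilbert space form of Lemma~4 of \citet{GMP16}.

\begin{lemma}\label{lem:Q}
Suppose that the loop is well posed.
\begin{itemize}
\item[(a)] Condition \eqref{eq:gc} holds if and only if $V(x)>0$ for all $x\ne0$. In that case $Q$ is coercive.
\item[(b)] If $G(\infty)H(\infty)=0$ and $H(\infty)\ge0$, then \eqref{eq:gc} is equivalent to \eqref{eq:dc}.
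\item[(c)] Under \eqref{eq:gc}, $\Acl$ is injective and generates a contraction semigroup for the inner product $\ip{x}{x'}_Q=\ip{Qx}{x'}$. The Hermitian matrix $M=J-\cG(0)$ is invertible, and $\cC Q=MK\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The self-adjoint finite rank operator $\cC^*K\cC$ has the same nonzero eigenvalues as $K\cC\cC^*$.

(b) Here $K=\left[\begin{smallmatrix}D_2&I\\I&D_1\end{smallmatrix}\right]$ and $D_1D_2^{1/2}=0$. For $\xi=(x_2,w)\in X_2\times\C^m$ put $E\xi=C_2x_2+D_2^{1/2}w$, so that $EE^*=H(0)$. Expanding both sides shows that
\[
V(x)+\|w-D_2^{1/2}C_1x_1\|^2=\|x_1-C_1^*E\xi\|^2+\ip{(I-E^*G(0)E)\xi}{\xi}.
\]
Hence $V$ is positive definite if and only if $I-E^*G(0)E$ is. The nonzero eigenvalues of $E^*G(0)E$ are those of $G(0)H(0)$.

(c) Since $Q$ is boundedly invertible, $\Acl$ is closed, densely defined and injective. Its adjoint for $\ip\cdot\cdot_Q$ is $\cA^*Q$. We have $\Re\ip{\Acl x}{x}_Q=\Re\ip{\cA Qx}{Qx}\le0$, and likewise for the adjoint, so the Lumer--Phillips theorem applies. Finally, $M=K^{-1}(I-K\cC\cC^*)$ is invertible, and $MK\cC=\cC-\cC\cC^*K\cC=\cC Q$.
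\end{proof}

\section{Main results}

We first determine when the interconnection is stable, and then how fast its solutions decay.

\begin{theorem}\label{th:main}
Let $\Sigma_1$ be an observable NI system and $\Sigma_2$ an observable SNI system, and suppose that the loop is well posed. The following statements are equivalent.
\begin{itemize}
\item[(i)] The gain condition \eqref{eq:gc} holds.
\item[(ii)] The interconnection is weakly stable.
\item[(iii)] $\Acl$ generates a semigroup, and $y_1(t),y_2(t)\to0$ for every initial state.
\end{itemize}
The interconnection is strongly stable if and only if \eqref{eq:gc} holds and both systems are nonradiating.
\end{theorem}

\begin{proof}
\emph{Step 1: (ii) implies (iii), and (iii) implies (i).} The first implication holds because $(y_2,y_1)=u=K\cC x$ and $\cC$ has finite rank. Assume (iii). If $x(0)\in\dom\Acl$, then $\dot V=2\Re\ip{\cA Qx}{Qx}\le0$. Therefore
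\[
V(x(0))\ge V(x(t))=\|x(t)\|^2-\ip{K^{-1}u(t)}{u(t)}\ge-\|K^{-1}\|\,\|u(t)\|^2\to0 .
\]
By density, $Q\ge0$. If $Qx=0$, then $x$ is an equilibrium. Its input $u$ is constant, and hence zero by (iii), so $x=\cC^*u=0$. Lemma~\ref{lem:Q}(a) gives (i).

In the rest of the proof we assume (i), and we apply Lemmas~\ref{lem:dec} and~\ref{lem:rad} to $\Acl$ with the inner product $\ip\cdot\cdot_Q$.

\emph{Step 2: the closed loop resolvent.} Write $\cR(s)=(s-\cA)^{-1}$ and $\cF(s)=\cC\cR(s)\cC^*$. Then $J-\cG(s)=M+s\cF(s)$. For $f\in X$ and $s\notin\spec(\cA)\cup\spec(\Acl)$, put
\[
x=(s-\Acl)^{-1}f,\qquad z=Qx,\qquad u=K\cC x .
\]
Then $x=z+\cC^*u$, $sx-\cA z=f$ and $\cC z=Mu$. It follows that
\begin{equation}\label{eq:res}
z=\cR(s)(f-s\cC^*u),\qquad (J-\cG(s))u=\cC\cR(s)f .
\end{equation}

\emph{Step 3: a boundary estimate.} Fix $v\in\C^{2m}$ and $\omega\ne0$, and take $f=\cC^*v$. We claim that $u$ stays bounded as $\sigma\downarrow0$. By \eqref{eq:res}, $(M+s\cF(s))u=\cF(s)v$. Hence $w=(w_1,w_2):=v-su$ satisfies
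\begin{equation}\label{eq:w}
(M+s\cF(s))w=(J-\cG(s))w=Mv .
\end{equation}
Take the inner product with $w$, divide by $s$ and take real parts:
\[
\frac{\sigma}{|s|^2}\ip{Mw}{w}+\Re\ip{\cF(s)w}{w}=\Re\frac{\ip{Mv}{w}}{s}.
\]
The first diagonal block of $\cF$ has nonnegative Hermitian part by \eqref{eq:bal}. The second is the function $F$ of Definition~\ref{def:sni}. Thus, for small $\sigma$,
\[
\varepsilon\|w_2\|^2\le c\|w\|+c\sigma\|w\|^2,
\]
with constants independent of $\sigma$. The second row of \eqref{eq:w} is $w_1=H(s)w_2+(Mv)_2$, and $H(s)$ stays bounded. So $\|w\|\le c(1+\|w_2\|)$. Together these inequalities give $\|w\|^2\le c(1+\|w\|+\sigma\|w\|^2)$. Hence $w$ stays bounded, and so does $u=(v-w)/s$.

\emph{Step 4: (i) implies (ii).} For $f=\cC^*v$ we have
\[
\ip{(s-\Acl)^{-1}f}{f}_Q=\ip{\cC z}{v}=\ip{Mu}{v}.
\]
By Step 3 and (P2), the singular part of $\mu_f$ is carried by $\{0\}$. Thus $f^{\rm s}$ is fixed by $e^{\Acl t}$, and $f^{\rm s}=0$ because $\Acl$ is injective. So $X^{\rm s}$ is $Q$-orthogonal to the range of $\cC^*$. That is, $MK\cC x=\cC Qx=0$ for $x\in X^{\rm s}$. Hence $\cC x=0$ and $Qx=x$ on $X^{\rm s}$.

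Let $x(0)\in X^{\rm s}\cap\dom\Acl$. The trajectory stays in $X^{\rm s}$, so it satisfies $\dot x=\cA x$ and $\cC x=0$. Observability gives $x(0)=0$. Such initial states are dense in $X^{\rm s}$, and therefore $X^{\rm s}=\{0\}$. By the Riemann--Lebesgue lemma, $\ip{e^{\Acl t}x}{x}_Q\to0$ for every $x$. Polarization gives (ii).

\emph{Step 5: strong stability.} Strong stability implies (ii), and hence (i). Under (i) we have $X=X^{\rm a}$, so by Lemma~\ref{lem:rad} strong stability is equivalent to $\Acl$ being nonradiating. It remains to show that $\Acl$ is nonradiating if and only if $\cA$ is. The two norms on $X$ are equivalent, so either may be used in Definition~\ref{def:rad}.

Suppose that $\cA$ is nonradiating, and fix $f\in X$. Let $b_1,\dots,b_{2m}\in X$ be the columns of $\cC^*$, and let $u^{(k)}(s)$ be the scalar components of $u=K\cC(s-\Acl)^{-1}f$. By \eqref{eq:res},
\[
\sqrt\sigma\,Q(s-\Acl)^{-1}f=\sqrt\sigma\,\cR(s)f-s\sum_{k=1}^{2m}u^{(k)}(s)\sqrt\sigma\,\cR(s)b_k .
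\]
By (P3) for $\Acl$, each $u^{(k)}$ has a finite limit for almost every $\omega$. The right side therefore tends to zero for almost every $\omega$, and $\Acl$ is nonradiating.

Conversely, suppose that $\Acl$ is nonradiating. Put $z=\cR(s)f$ and $x=Q^{-1}z$. By Lemma~\ref{lem:Q}(c), $x=z+\cC^*M^{-1}\cC z$, so $(s-\Acl)x=f+s\cC^*M^{-1}\cC z$. Thus
\[
\cR(s)f=Q(s-\Acl)^{-1}\bigl(f+s\cC^*M^{-1}\cC\cR(s)f\bigr).
\]
By (P3) for $\cA$, the vector $\cC\cR(s)f$ has a finite limit for almost every $\omega$. The same argument now shows that $\cA$ is nonradiating.
\end{proof}

The first corollary has the form of the theorem of \citet{GMP16}, which is its sufficiency part for finite-dimensional $X_1$ and $X_2$.

\begin{corollary}\label{cor:dc}
Let $\Sigma_1$ be an observable NI system and $\Sigma_2$ an observable SNI system, with $G(\infty)H(\infty)=0$ and $H(\infty)\ge0$. The interconnection is weakly stable if and only if $\lambda_{\max}(G(0)H(0))<1$. It is strongly stable if and only if, in addition, both systems are nonradiating. The last condition holds if $\spec(A_i)\cap j\R$ has measure zero for $i=1,2$.
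\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:main} with Lemma~\ref{lem:Q}(b).
\end{proof}

\begin{remark}
Since Theorem~\ref{th:main} places no sign condition on $D_2$, it also covers plants of the form $\dot x_1=A_1(x_1-C_1^*(u_1+Ey_1))$, $y_1=C_1x_1$, with $E=E^*$. One simply replaces $D_2$ by $D_2+E$. Such plants can have free body motion. For example, $A_1=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $C_1=[1\ \ 0]$ and $E=1$ give $1/s^2$.
\end{remark}

Radiation depends on the realization. For scalar plants, the frequency response shows whether it can be avoided.

\begin{corollary}\label{cor:pw}
Let $m=1$, let $G$ be as in Lemma~\ref{lem:real}, and let $\Sigma_2$ be an observable nonradiating SNI system. Suppose that the loop is well posed and that \eqref{eq:gc} holds. Put $n(\omega)=-\Im G(j\omega)/\omega$, using boundary values. Then $G$ has an observable NI realization for which the interconnection is strongly stable if and only if
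\begin{equation}\label{eq:pw}
n=0\ \text{almost everywhere}\qquad\text{or}\qquad\int_\R\frac{\log n(\omega)}{1+\omega^2}\,d\omega>-\infty .
\end{equation}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, we must decide when $G$ has an observable nonradiating realization. In any NI realization, \eqref{eq:tf} and (P1) give $n=\pi\mu_b'$ for $b=C^*1$. If the realization is nonradiating, then $2n=\|g_b\|^2$ by \eqref{eq:ex}. Either $g_b=0$, or some scalar component of $g_b$ is a nonzero $H_2$ function and so has a finite logarithmic integral. This gives \eqref{eq:pw}.

Conversely, $n$ is integrable, so under \eqref{eq:pw} the Paley--Wiener factorization theorem gives $\phi\in L^2(0,\infty)$ with $|\hat\phi(j\omega)|^2=2n(\omega)$. Let $\mu^{\rm s}$ be the singular part of the measure $\mu$ in \eqref{eq:mu}. On $L^2(\mu^{\rm s})\oplus L^2(0,\infty)$, take the direct sum of multiplication by $e^{j\nu t}$ and the left shift, and put $b=C^*1=(1,\phi)$. Plancherel's theorem gives $\mu_b=\mu$, so this system realizes $G$. It is nonradiating by Lemma~\ref{lem:rad}, because the left shift is strongly stable. The compression in the proof of Lemma~\ref{lem:real} makes it observable. The compressed resolvent is $\Pi R(s)$, so the system remains nonradiating.
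\end{proof}

\begin{example}\label{ex:band}
Let $\mu$ be a symmetric probability measure on $\Omega=[-2,-1]\cup[1,2]$. Let $A_1$ be multiplication by $j\nu$ on $L^2(\mu)$, with $C_1x=\int x\,d\mu$ and $D_1=0$. Then
\[
G(s)=\int_\Omega\frac{\nu^2}{s^2+\nu^2}\,d\mu(\nu).
\]
The plant is observable, because $C_1e^{A_1t}x$ is the Fourier transform of $x\,d\mu$ and is entire in $t$. For $H(s)=1/(s+2)$ we have $G(0)H(0)=1/2$, so the loop is weakly stable. It is strongly stable exactly when $\mu$ is singular, which is possible even with $\spec(A_1)=j\Omega$. If $\mu$ is normalized Lebesgue measure, then \eqref{eq:pw} fails, and no observable NI realization of $G$ gives a strongly stable loop.
\end{example}

We turn to decay rates. Suppose that $A_1$ is skew-adjoint with compact resolvent, and that $\Sigma_2$ is SNI with a Hurwitz matrix $A_2$. The latter holds for every minimal realization of a rational SNI controller. Call a real $\omega$ \emph{regular} if $\omega\ne0$ and $j\omega\notin\spec(A_1)$. The other frequencies form a discrete set. For regular $\omega$, the matrix $G(j\omega)$ is Hermitian. With $N$ as in \eqref{eq:N}, define
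\begin{gather*}
S(\omega)=(I-G(j\omega)H(j\omega))^{-1},\qquad
\Gamma(\omega)=\frac d{d\omega}\,\frac{G(j\omega)-G(0)}{\omega},\\
\tau(\omega)=\lambda_{\max}\bigl(N(\omega)S(\omega)\Gamma(\omega)S(\omega)^*\bigr).
\end{gather*}
The inverse exists. Indeed, if $v=GHv$ at $j\omega$, then $\ip{v}{Hv}=\ip{GHv}{Hv}$ is real, so $\ip{Nv}{v}=0$ and $v=0$.

\begin{theorem}\label{th:rate}
Assume the hypotheses of Theorem~\ref{th:main} and the gain condition \eqref{eq:gc}. Suppose that $A_1$ is skew-adjoint with compact resolvent and that $A_2$ is a Hurwitz matrix. Put $\tau_*(r)=1+\sup\{\tau(\omega):\omega\text{ regular},\ |\omega|\le r\}$. Then $\spec(\Acl)\cap j\R=\emptyset$, and there is $c>0$ such that
\begin{equation}\label{eq:two}
c^{-1}\tau_*(r)\le\sup_{|\omega|\le r}\|(j\omega-\Acl)^{-1}\|\le c\,\tau_*(r+1),\qquad r\ge1 .
\end{equation}
For each $\alpha>0$, the estimate $\|e^{\Acl t}\Acl^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$ holds if and only if $\tau(\omega)=O(|\omega|^\alpha)$ as $|\omega|\to\infty$ through regular frequencies.
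\end{theorem}

\begin{proof}
By \eqref{eq:res}, $\Acl$ has compact resolvent. By Theorem~\ref{th:main} it has no imaginary eigenvalue, and so it has no imaginary spectrum.

We apply Lemma~\ref{lem:loc} to $\Acl$ with the inner product $\ip\cdot\cdot_Q$. Since $A_1$ is skew-adjoint, we may take the bounded operator
\[
Lx=L_2(Qx)_2,\qquad L_2=(-A_2-A_2^*)^{1/2}.
\]
Put $\Phi(\omega)=L(j\omega-\Acl)^{-1}$, so that $\theta=\|\Phi\|^2$ is continuous on $\R$. We estimate $\Phi$ on $X_1\times\{0\}$ and on its $Q$-orthogonal complement.

Let $\omega$ be regular, write $R_i=(j\omega-A_i)^{-1}$, and let $f=(f_1,0)$. Equations \eqref{eq:res} give
\[
u_2-G(j\omega)u_1=C_1R_1f_1,\qquad u_1=H(j\omega)u_2,\qquad z_2=-j\omega R_2C_2^*u_2 .
\]
Hence $u_2=S(\omega)C_1R_1f_1$. By \eqref{eq:bal} for $A_2$ and by \eqref{eq:N},
\[
\|\Phi(\omega)f\|^2=\|L_2z_2\|^2=2\omega^2\Re\ip{C_2R_2C_2^*u_2}{u_2}=\ip{N(\omega)u_2}{u_2}.
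\]
Next, $(G(j\omega)-G(0))/\omega=-jC_1R_1C_1^*$. Since $dR_1/d\omega=-jR_1^2$ and $R_1^*=-R_1$, we obtain $\Gamma(\omega)=C_1R_1(C_1R_1)^*$. Consequently
\begin{equation}\label{eq:tau}
\sup_{\|f_1\|\le1}\|\Phi(\omega)(f_1,0)\|^2=\|N^{1/2}SC_1R_1\|^2=\tau(\omega).
\end{equation}

The $Q$-orthogonal complement of $X_1\times\{0\}$ is $X'=Q^{-1}(\{0\}\times X_2)$. It is finite-dimensional and lies in $\dom\Acl$, so $\Acl$ is bounded on it. For $f\in X'$,
\[
j\omega\,\Phi(\omega)f=Lf+\Phi(\omega)\Acl f .
\]
Combining this with \eqref{eq:tau} and the equivalence of the norms, we find a constant $c_0$ such that
\[
c_0^{-1}\sqrt{\tau(\omega)}\le\|\Phi(\omega)\|\le c_0\sqrt{\tau(\omega)}+\frac{c_0}{|\omega|}\bigl(1+\|\Phi(\omega)\|\bigr)
\]
for all regular $\omega$. For $|\omega|\ge2c_0$ this gives $\|\Phi(\omega)\|\le2c_0\sqrt{\tau(\omega)}+1$. For $|\omega|\le2c_0$, $\Phi$ is bounded by continuity. Thus $1+\theta$ and $1+\tau$ are comparable on the regular frequencies. These are dense and $\theta$ is continuous, so $1+\sup_{|\omega|\le r}\theta(\omega)$ is comparable to $\tau_*(r)$. Lemma~\ref{lem:loc} now yields \eqref{eq:two}. In the lower bound we also use that the middle term is at least $\|\Acl^{-1}\|>0$.

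Finally, let $T$ be a bounded semigroup on a Hilbert space whose generator $A$ has no imaginary spectrum. By \citet[Thm.~2.4]{BT10}, $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ if and only if $\|(j\omega-A)^{-1}\|=O(|\omega|^\alpha)$. Together with \eqref{eq:two}, this proves the last assertion.
\end{proof}

\begin{remark}
For an undamped plant, compactness of the resolvent is necessary for any uniform rate. Without it, $A_1$ has essential spectrum. There are then a real $\omega$ and unit vectors $z_k\in\dom\cA$, tending weakly to zero, with $(j\omega-\cA)z_k\to0$. Since $\cC z_k\to0$, the vectors $Q^{-1}z_k=z_k+\cC^*M^{-1}\cC z_k$ are approximate eigenvectors of $\Acl$ for $j\omega$. Hence $\|e^{\Acl t}(I-\Acl)^{-1}\|\ge|1-j\omega|^{-1}$ for all $t$.
\end{remark}

\begin{example}\label{ex:strings}
Take two strings with unit density and tension, of lengths $1$ and $\ell$, each fixed at one end. Apply the same force to both free ends, and measure the sum of the two end displacements. Then
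\[
G(s)=\frac{\tanh s+\tanh\ell s}{s}.
\]
Assume that $|\ell k-k'|\ge ck^{-2}$ for all integers $k\ge1$ and $k'$. This holds for almost every $\ell>0$ and for every quadratic irrational. The natural frequencies are the odd multiples of $\pi/2$ and of $\pi/(2\ell)$. They are distinct and every mode appears in the output, so the plant is observable. By Kronecker's theorem, the gaps between them have infimum zero.

Let $H(s)=1/(h_2s^2+h_1s+h_0)$ with $h_2\ge0$, $h_1>0$ and $h_0>1+\ell$, so that \eqref{eq:dc} holds. Let $d$ be the degree of the denominator. Thus $d=1$ is integral resonant control and $d=2$ is positive position feedback. We show that
\begin{equation}\label{eq:sharp}
\|e^{\Acl t}\Acl^{-1}\|=O(t^{-1/(2d)}),
\end{equation}
and that the exponent cannot be improved.

By symmetry it suffices to consider large positive regular $\omega$. Put $a=\tan\omega$, $b=\tan\ell\omega$, $g=G(j\omega)=(a+b)/\omega$ and $\gamma=\max\{|\cos\omega|,|\cos\ell\omega|\}$. Then $\gamma^{-2}=1+\min\{a^2,b^2\}$. Writing $\asymp$ for two-sided bounds with constants independent of $\omega$, we have
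\[
\Gamma(\omega)=\frac{2+2\ell+a^2+\ell b^2}{\omega^2}-\frac{2(a+b)}{\omega^3}
\asymp\frac{1+a^2+b^2}{\omega^2}\asymp g^2+\frac1{(\omega\gamma)^2}.
\]
There are odd integers $k,k'$ with $|\omega-k\pi/2|\le\pi\gamma/2$ and $|\ell\omega-k'\pi/2|\le\pi\gamma/2$. Hence $|\ell k-k'|\le(1+\ell)\gamma$. Since $k\asymp\omega$, it follows that $(\omega\gamma)^{-2}\le c\omega^2$.

With $h=1/H(j\omega)$ we have $|h|\asymp\omega^d$, $\Im h=h_1\omega$ and
\[
\tau(\omega)=\frac{2h_1\omega^2\,\Gamma(\omega)}{|h-g|^2}.
\]
Since $g$ is real, $|h-g|\ge h_1\omega$ and $|h-g|\ge h_1\omega|g|/|h|$. Therefore
\[
\tau(\omega)\le c\bigl(|h|^2+(\omega\gamma)^{-2}\bigr)\le c\,\omega^{2d}.
\]
Between consecutive poles, $g$ runs from $-\infty$ to $+\infty$. So there are arbitrarily large $\omega$ at which $g=h_0-h_2\omega^2-h_1\omega$. At these frequencies $|h-g|^2=2h_1^2\omega^2$, and $\tau=\Gamma/h_1\ge cg^2\ge c\,\omega^{2d}$. Theorem~\ref{th:rate} gives \eqref{eq:sharp} and its sharpness.

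At the same frequencies, $|S(\omega)G(j\omega)|=|gh|/|h-g|\asymp\omega^{2d-1}$. The closed loop transfer function is therefore unbounded, so no $H_\infty$ stability criterion can certify this loop.
\end{example}

\end{document}
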